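\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A Short Consistency Proof for Least Squares in Stable Switched Hammerstein Systems with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~ We give a short proof of the convergence theorems of Zhang and Chen for Recursive Least Squares (RLS) estimation of switched Hammerstein systems, after correcting their hypotheses. The system is stable, the switching law is deterministic and observed, and the noise is a bounded martingale difference sequence. As printed, both theorems are false. We assume that the noise has positive power at the times whose outputs enter the regressors of the subsystem being estimated. This holds for every switching law if the noise is independent and identically distributed (i.i.d.) with positive variance. There are two cases. i) For an i.i.d.\ input, the squared error after $t$ visits to the subsystem is $O((\log\log t)/t)$ almost surely, which improves the rate $O((\log t)/t)$ stated earlier. ii) For polynomial nonlinearities and a bounded adaptive control with diminishing excitation, the stated rate holds under a polynomial bound on the visiting times. Counterexamples show that neither added hypothesis can be dropped.

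\textbf{Key words}~ Switched Hammerstein system, least squares, innovation, persistent excitation, strong consistency.

\section{Introduction}

When the active mode of a switched system is observed, each subsystem can be identified by applying least squares to the data collected while it operates. The main task in the analysis is to bound the smallest eigenvalue of the Gram matrix of the regressors from below. These regressors are sampled at irregular times, and they contain outputs of the other subsystems.

For switched Hammerstein systems, Zhang and Chen \cite{ZC} state two almost sure convergence rates, one for an i.i.d.\ input and one for a diminishingly excited control. They filter the regressor by the product of all the autoregressive polynomials, divide the sampling times into classes according to the recent history of modes, and select a class and a subsequence by contradiction. The argument is then completed by reference to proofs for unswitched systems \cite{ChenGuo,Zhao,ZhaoChen} and to a least squares error bound of Lai--Wei type \cite{LW82}. We know of no later proof of these two theorems.

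Later work treats related models. Shi, Mazhar and De Schutter \cite{Shi} give finite-sample bounds for switched linear systems, and Sayedana, Afshari, Caines and Mahajan \cite{Say} prove strong consistency for Markov jump linear systems. In both papers the regressor is a state vector which the noise excites in all directions in one step. That is not so for a regressor of lagged inputs and outputs. For unswitched linear systems, Ziemann et al.\ \cite{Zie} handle lagged regressors through their causal structure, using decoupling and covering arguments.

Our proof lists the entries of the regressor in the order in which they are generated. In any nonzero linear combination of them, the most recent entry present carries an innovation that the older entries cannot cancel. It does not matter which subsystems produced those entries, so no filter and no classification of times is needed. We treat the two cases of \cite{ZC}, for stable systems with bounded martingale difference noise.

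i) For an i.i.d.\ input we obtain the squared error $O((\log\log t)/t)$ (Theorem 1). The only probabilistic estimate used is the Azuma--Hoeffding inequality. The Lai--Wei bound is not needed.

ii) For monomial basis functions and a bounded control with diminishing excitation, a quantitative form of the same argument gives the rate stated in \cite{ZC}, and a better exponent if the subsystem operates a positive fraction of the time (Theorem 2).

The statements in \cite{ZC} cannot be proved literally, because they admit counterexamples. In both cases we require the noise power to be positive along the sampling times of the subsystem, whereas \cite{ZC} averages over all times. In the second case we also require these times to grow at most polynomially. Both requirements follow from intermediate assertions on which \cite{ZC} relies, so no case in which those assertions are valid is lost (Remarks 2 and 3).

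The ingredients have precedents. Lemma 3 is the familiar device of expanding a square and discarding a martingale cross term, as in \cite[Proposition 1]{Say}, here applied to one block of the regressor. Bounding the smallest eigenvalue by examining one column of the design at a time goes back to Lai and Wei \cite{LWproj,LW86}. Case II uses the binomial factorization of \cite{ZhaoChen,ZC} and the method of mixtures \cite{PLS,APS}. We prove what we need of each.

Sections 2 and 3 describe the system and the algorithm. Section 4 contains the theorems and their proofs, Section 5 the counterexamples, and Section 6 some closing remarks. The Appendix proves one lemma for Case II and the claims made in two remarks.

\section{Problem Formulation}

There are $J$ subsystems. The switching law $k\mapsto\lambda_k\in\{1,\dots,J\}$ is a deterministic sequence, observed online. Let $g=[g_1~\cdots~g_r]^\tau$ be a vector of known basis functions, where $\tau$ denotes transposition. Subsystem $j$ consists of the static nonlinearity $c^{(j)\tau}g(\cdot)$, $c^{(j)}\in\mathbb R^r$, followed by a linear part of known orders $p,q$. As in equations (2)--(4) of \cite{ZC}, the scalar input $u_k$, output $y_k$ and noise $\xi_k$ satisfy
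\begin{equation}\label{sys}
y_{k+1}=-\sum_{l=1}^p a_l^{(\lambda_k)}y_{k+1-l}
+\sum_{l=1}^q b_l^{(\lambda_k)}c^{(\lambda_k)\tau}g(u_{k+1-l})+\xi_{k+1},\qquad k\ge0.
\end{equation}
Here $y_k=\xi_k=0$ for $k\le0$, and $g(u_k)$ is read as $0$ for $k<0$.

Put $h=\max\{p,q\}$ and $a_l^{(j)}=0$ for $l>p$. Stability will be expressed through the $h\times h$ matrices
\[
\tilde A_k=\begin{bmatrix}
-a_1^{(\lambda_k)}&1&&\\
\vdots&&\ddots&\\
-a_{h-1}^{(\lambda_{k+h-2})}&&&1\\
-a_h^{(\lambda_{k+h-1})}&0&\cdots&0
\end{bmatrix},
\]
which range over a finite set. We keep the labels of \cite{ZC} for the hypotheses taken from that paper. The first is assumed throughout.

(H0)~Every subsystem operates infinitely often.

The parameter to be estimated for subsystem $j$ is
\[
\theta=\big[-a_1^{(j)}~\cdots~-a_p^{(j)}~~b_1^{(j)}c^{(j)\tau}~\cdots~b_q^{(j)}c^{(j)\tau}\big]^\tau\in\mathbb R^n,\qquad n=p+qr.
\]

\section{Estimation Algorithm}

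Fix $j$, and let $k_0<k_1<\cdots$ be the times at which $\lambda_k=j$. With
\[
\varphi_t=\big[y_{k_t}~\cdots~y_{k_t+1-p}~~g(u_{k_t})^\tau~\cdots~g(u_{k_t+1-q})^\tau\big]^\tau,
\]
System \eqref{sys} gives $y_{k_t+1}=\varphi_t^\tau\theta+\xi_{k_t+1}$. The RLS algorithm starts from any $\theta_0$ and from $P_0=\alpha_0I$, $\alpha_0>0$, and computes
\begin{equation}\label{rls}
P_{t+1}=P_t-\frac{P_t\varphi_t\varphi_t^\tau P_t}{1+\varphi_t^\tau P_t\varphi_t},\qquad
\theta_{t+1}=\theta_t+P_{t+1}\varphi_t\,(y_{k_t+1}-\varphi_t^\tau\theta_t).
\end{equation}
These recursions give $P_{t+1}^{-1}=P_t^{-1}+\varphi_t\varphi_t^\tau$ and $P_{t+1}^{-1}(\theta_{t+1}-\theta)=P_t^{-1}(\theta_t-\theta)+\varphi_t\xi_{k_t+1}$. Summing, we obtain
\begin{equation}\label{err}
P_t^{-1}=P_0^{-1}+t\,\Gamma_t,\qquad
\theta_t-\theta=P_t\big(P_0^{-1}(\theta_0-\theta)+S_t\big),
\end{equation}
where
\[
\Gamma_t=\frac1t\sum_{i<t}\varphi_i\varphi_i^\tau,\qquad S_t=\sum_{i<t}\varphi_i\xi_{k_i+1}.
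\]

\section{Convergence Analysis}

Both theorems use the following hypotheses.

(H1$'$)~$\{\xi_k,\mathscr F_k\}$ is a martingale difference sequence, and $|\xi_k|\le W$ a.s.\ for a constant $W>0$.

(H2$^*$)~$\displaystyle\liminf_{t\to\infty}\frac1t\sum_{i<t}\xi_{k_i-l}^2>0$ a.s., for $l=0,\dots,p-1$.

(H5$'$)~For some $\tilde n$, every product of $\tilde n$ matrices from the set $\{\tilde A_k:k\ge0\}$ has induced $1$-norm less than $1$.

\noindent Hypothesis (H2$^*$) replaces the following hypothesis of \cite{ZC}, which Example 1 shows to be insufficient.

(H2)~$\frac1k\sum_{i=1}^k\xi_i^2\to R_\xi$ a.s., for a constant $R_\xi>0$.

\begin{remark}
Assume (H1$'$). If $E[\xi_{k+1}^2\mid\mathscr F_k]$ is bounded below by a positive constant, as for i.i.d.\ noise with positive variance, then (H2$^*$) holds for every switching law. If only (H2) is assumed, then (H2$^*$) and $k_t=O(t)$ hold for almost every switching law, with respect to the uniform product measure. See the Appendix.
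\end{remark}

The first lemmas need only the following property of the input.

(B)~There is an i.i.d.\ sequence $\{\varepsilon_k\}$, independent of $\{\xi_k\}$, such that $u_k$ is a measurable function of $\xi_0,\varepsilon_0,\dots,\xi_k,\varepsilon_k$. Moreover, $\|g(u_k)\|$ is bounded by a constant.

From now on $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\ell_t=\sqrt{(\log\log t)/t}$ for $t\ge3$.

\begin{lemma}
If $\{X_i\}$ is a matrix martingale difference sequence bounded by a constant, then $\frac1t\sum_{i<t}X_i=O(\ell_t)$ a.s.
\end{lemma}

\begin{proof}
We may assume that $X_i$ is scalar and $|X_i|\le1$. The maximal Azuma--Hoeffding inequality \cite{Hoe,Azu} states that
\[
P\Big\{\max_{t\le T}\Big|\sum_{i<t}X_i\Big|\ge s\Big\}\le2e^{-s^2/(2T)},\qquad s>0.
\]
For $T=2^m$ and $s=2\sqrt{T\log m}$ the right side is $2/m^2$. Apply the Borel--Cantelli lemma, and for given $t$ take $2^{m-1}<t\le2^m$.
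\end{proof}

\begin{lemma}
Under (H1$'$), (H5$'$) and (B), the outputs are bounded by a constant. Hence $\|\varphi_i\|\le L$ a.s.\ for all $i$, with a constant $L>0$.
\end{lemma}

\begin{proof}
Let $\zeta_k$ be the sum of the input and noise terms in \eqref{sys}, which is bounded by a constant. Then $y_k$ is the first coordinate of the solution of $X_{k+1}=\tilde A_kX_k+[\zeta_k~0~\cdots~0]^\tau$, $X_0=0$. By (H5$'$), the norm of a product of $m$ of the finitely many matrices $\tilde A_k$ decays geometrically in $m$, uniformly in the factors. So $X_k$ is bounded by a convergent geometric series.
\end{proof}

We now put the signals in chronological order. Let $\G_m$ be the $\sigma$-algebra generated by the first $m+1$ terms of $\xi_0,\varepsilon_0,\xi_1,\varepsilon_1,\dots$, and let it be trivial for $m<0$. Set
\[
w_{2k}=y_k,\qquad w_{2k+1}=g(u_k),\qquad e_m=w_m-E[w_m\mid\G_{m-1}].
\]
Each $w_m$ is $\G_m$-measurable. Independence of $\{\varepsilon_k\}$ and $\{\xi_k\}$ gives
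\begin{equation}\label{mds}
E[\xi_{k+1}\mid\G_{2k+1}]=E[\xi_{k+1}\mid\xi_0,\dots,\xi_k]=0,
\end{equation}
so $e_{2k}=\xi_k$ by \eqref{sys}, whichever subsystem produced $y_k$.

The regressor $\varphi_i$ consists of the $p+q$ blocks $w_{2k_i+d}$, where $d$ runs through
\[
D=\{0,-2,\dots,2-2p\}\cup\{1,-1,\dots,3-2q\}.
\]
Even $d$ correspond to outputs, odd $d$ to inputs, and larger $d$ to more recent blocks. Split $x\in\mathbb R^n$ into blocks $x_d$ in the same way, and put
\[
Q_t^d=\frac1t\sum_{i<t}e_{2k_i+d}\,e_{2k_i+d}^\tau .
\]
For even $d$, these are the averages in (H2$^*$).

\begin{lemma}
Assume (H1$'$), (H5$'$) and (B). Almost surely there is $C<\infty$ such that
\begin{equation}\label{key}
x^\tau\Gamma_tx\ \ge\ x_d^\tau Q_t^dx_d-C\ell_t
\end{equation}
for all $t\ge3$, all $d\in D$, and all $x$ with $\|x\|\le1$ and $x_{d'}=0$ for $d'>d$.
\end{lemma}

\begin{proof}
Fix $d$ and let $\psi_i=E[\varphi_i\mid\G_{2k_i+d-1}]$. The vectors $\varphi_i$ and $\psi_i$ agree in the blocks older than $d$, and $x$ vanishes in the newer ones. Thus $x^\tau\varphi_i=x^\tau\psi_i+x_d^\tau e_{2k_i+d}$, and
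\[
(x^\tau\varphi_i)^2\ \ge\ (x_d^\tau e_{2k_i+d})^2+2\,x^\tau\big(\psi_ie_{2k_i+d}^\tau\big)x_d .
\]
The matrices $\psi_ie_{2k_i+d}^\tau$ do not depend on $x$, and they form a bounded martingale difference sequence for $\{\G_{2k_i+d}\}_{i\ge0}$. Average over $i<t$ and apply Lemma 1.
\end{proof}

\subsection{Case I---Independent Inputs}

(H3)~The functions $1,g_1,\dots,g_r$ are continuous and linearly independent on an interval $[a,b]$.

(H4)~The $u_k$ are i.i.d.\ and independent of $\{\xi_k\}$. Their density is positive and continuous on $[a,b]$ and zero elsewhere.

\begin{theorem}
Under (H0), (H1$'$), (H2$^*$), (H3), (H4) and (H5$'$), the estimate \eqref{rls} satisfies
\[
\|\theta_t-\theta\|^2=O\Big(\frac{\log\log t}{t}\Big)\quad a.s.
\]
\end{theorem}

\begin{proof}
Property (B) holds with $\varepsilon_k=u_k$. The matrix $R=\Cov g(u_0)$ is positive definite: if $\beta^\tau R\beta=0$, then $\beta^\tau g$ is constant on $[a,b]$, and so $\beta=0$. For odd $d$, the strong law of large numbers gives $Q_t^d\to R$. Together with (H2$^*$), this shows that almost surely
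\begin{equation}\label{Q}
\liminf_{t\to\infty}\lambda_{\min}(Q_t^d)>0\qquad\text{for every }d\in D.
\end{equation}

Fix a sample path on which \eqref{Q} and Lemmas 2 and 3 hold, and let $\Gamma$ be a limit point of the bounded sequence $\{\Gamma_t\}$. Given a unit vector $x$, take the largest $d$ with $x_d\ne0$. By \eqref{key} and \eqref{Q},
\[
x^\tau\Gamma x\ \ge\ \liminf_{t\to\infty}x_d^\tau Q_t^dx_d\ >\ 0 .
\]
Every limit point is therefore positive definite. Hence $\liminf_t\lambda_{\min}(\Gamma_t)>0$, and $\|P_t\|=O(1/t)$. By \eqref{mds} and Lemma 1, $S_t=O(t\ell_t)$ a.s. Now \eqref{err} gives $\theta_t-\theta=O(\ell_t)$.
\end{proof}

\begin{remark}
Theorem 1 of \cite{ZC} is deduced from Lemma 5 of that paper, which asserts that $\liminf_t\lambda_{\min}(\Gamma_t)>0$ a.s., whatever the coefficients of the system. When all coefficients vanish we have $y_k=\xi_k$, and the averages in (H2$^*$) are diagonal entries of $\Gamma_t$. So, for a given bounded noise and switching law, that assertion holds for all systems satisfying (H5$'$) if and only if (H2$^*$) holds.
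\end{remark}

\subsection{Case II---Adaptive Control with Diminishing Excitation}

Let $\{\varepsilon_k\}$ be i.i.d.\ and independent of $\{\xi_k\}$, with a continuous distribution and with $|\varepsilon_k|\le\delta_0$. For a constant $\epsilon>0$, the input is
\begin{equation}\label{input}
u_k=u_k^{(c)}+s_k\varepsilon_k,\qquad s_k=\max\{k,1\}^{-\epsilon/2}.
\end{equation}

(H3$'$)~$g_l(u)=u^l$ for $l=1,\dots,r$.

(H4$'$)~The control $u_k^{(c)}$ is $\G_{2k}$-measurable, and $\sup_k|u_k^{(c)}|<\infty$ a.s.

\noindent The excitation decays with the time $k$, while the error is measured against the number $t$ of visits. The next hypothesis links the two. It is absent from \cite{ZC}, and Example 2 shows that it cannot be omitted.

(H6)~$k_t=O(t^\gamma)$ for some $\gamma\ge1$ with $\gamma qr\epsilon<1/2$.

Two more lemmas are needed.

\begin{lemma}
Assume (H3$'$), (H4$'$) and (H6), and let $|u_k^{(c)}|\le K$ for a constant $K$. There is $\kappa>0$ such that, almost surely, $Q_t^d\ge\kappa\,t^{-\gamma r\epsilon}I$ for all odd $d\in D$ and all large $t$.
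\end{lemma}

\begin{proof}
By the binomial theorem,
\[
g(v+s\varepsilon)=g(v)+U(v)\operatorname{diag}(s,\dots,s^r)\,g(\varepsilon),
\]
where $U(v)$ is continuous in $v$ and lower triangular with unit diagonal. Thus $U(v)U(v)^\tau$ is uniformly positive definite for $|v|\le K$. Also $\Cov g(\varepsilon_0)>0$, because a nonconstant polynomial takes each value finitely often and $\varepsilon_0$ has no atoms. Hence, for some $\kappa_0>0$ and all $k\ge0$,
\[
E[e_{2k+1}e_{2k+1}^\tau\mid\G_{2k}]\ \ge\ \kappa_0s_k^{2r}I .
\]
All but at most $q$ terms of $Q_t^d$ come from times $0\le k\le k_t$, for which $s_k^{2r}\ge k_t^{-r\epsilon}$. By Lemma 1, replacing each term by its conditional mean changes $Q_t^d$ by $O(\ell_t)$. Since $\ell_t=o(t^{-\gamma r\epsilon})$, the claim follows from (H6).
\end{proof}

\begin{lemma}
Under (H1$'$), (H5$'$) and (B), $S_t^\tau P_tS_t=O(\log t)$ a.s.
\end{lemma}

This bound is classical \cite{LW82}. The Appendix gives its short proof by the method of mixtures.

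\begin{theorem}
Under (H0), (H1$'$), (H2$^*$), (H3$'$), (H4$'$), (H5$'$) and (H6), the estimate \eqref{rls} with the input \eqref{input} satisfies
\[
\|\theta_t-\theta\|^2=O\Big(\frac{\log t}{t^{1-\gamma qr\epsilon}}\Big)\quad a.s.
\]
\end{theorem}

\begin{proof}
Replacing each $u_k^{(c)}$ by $u_k^{(c)}1\{|u_k^{(c)}|\le K\}$ preserves the hypotheses and changes nothing on the event $\{\sup_k|u_k^{(c)}|\le K\}$. The union of these events over integers $K$ has probability one. So we may assume $|u_k^{(c)}|\le K$, and then (B) holds.

Fix a sample path on which (H2$^*$) and Lemmas 2--5 hold, a large $t$, and a unit vector $x$. Put $\sigma_d=\lambda_{\min}(Q_t^d)^{1/2}$. The seminorm $|v|_t=(v^\tau\Gamma_tv)^{1/2}$ satisfies $|v|_t\le L\|v\|$. Apply \eqref{key} to $x$ with its blocks newer than $d$ set to zero. The triangle inequality gives
\[
\sigma_d\|x_d\|\ \le\ |x|_t+\sqrt{C\ell_t}+L\sum_{d'>d}\|x_{d'}\| .
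\]
Thus adding $L\|x_d\|$ to the right side multiplies it by at most $1+L/\sigma_d$. Doing this for each $d$, from the largest to the smallest, we get
\[
L\ \le\ L\sum_{d\in D}\|x_d\|\ \le\ \big(|x|_t+\sqrt{C\ell_t}\big)\prod_{d\in D}\Big(1+\frac L{\sigma_d}\Big).
\]
The $p$ factors with even $d$ are bounded, by (H2$^*$). The $q$ factors with odd $d$ are each $O(t^{\gamma r\epsilon/2})$, by Lemma 4. Since $\gamma qr\epsilon<1/2$, the product times $\sqrt{C\ell_t}$ tends to zero. Therefore $1/|x|_t=O(t^{\gamma qr\epsilon/2})$ uniformly in $x$, and so $\|P_t\|=O(t^{\gamma qr\epsilon-1})$. By \eqref{err} and Lemma 5,
\[
\|\theta_t-\theta\|^2\le2\|P_t\|\,S_t^\tau P_tS_t+O(\|P_t\|^2)=O\big(t^{\gamma qr\epsilon-1}\log t\big).\qedhere
\]
\end{proof}

\begin{remark}
Theorem 2 of \cite{ZC} assumes $(Jp+q)r\epsilon<1/2$ and states the rate $O(t^{-\alpha}\log t)$ for $1/2<\alpha\le1-(Jp+q)r\epsilon$. Taking $\gamma=1+Jp/q$ above gives this rate, for the same range of $\epsilon$, whenever $k_t=O(t^{1+Jp/q})$. If $k_t=O(t)$, the exponent improves to $1-qr\epsilon$, which does not depend on $J$ or $p$. By comparison, Lemma 6 of \cite{ZC} can hold along $\{k_t\}$ only if $k_t=O(t)$; see the Appendix.
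\end{remark}

\section{Counterexamples}

Take $J=2$, $p=2$, $q=3$, $r=1$ and $g(u)=u$. For $\rho_1,\rho_2\in(0,1)$, let subsystem $j$ be
\begin{equation}\label{ex}
y_{k+1}=\rho_jy_{k-1}+(-1)^j(u_k+\rho_ju_{k-2})+\xi_{k+1}.
\end{equation}
The orders are exact, and the polynomials $1-\rho_jz^2$ and $1+\rho_jz^2$ are coprime. Each $\tilde A_k$ has the form
\[
\begin{bmatrix}0&1&0\\ \rho&0&1\\0&0&0\end{bmatrix},\qquad\rho\in\{\rho_1,\rho_2\}.
\]
A product of three such matrices has $1$-norm at most $\max\{\rho_1,\rho_2\}$, so (H5$'$) holds.

\begin{example}[(H2) cannot replace (H2$^*$)]
Let $\lambda_k=1$ if $4$ divides $k$, and $\lambda_k=2$ otherwise. Let $\xi_k=0$ for odd $k$, and let $\xi_2,\xi_4,\dots$ be independent fair signs. Then (H0), (H1$'$) and (H2) hold, with $R_\xi=1/2$. Use any input satisfying (H4), or the input \eqref{input} with $u_k^{(c)}=0$.

The two subsystems alternate along the even times, so induction in \eqref{ex} gives
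\[
y_{k+1}=(-1)^{\lambda_k}u_k\qquad\text{for every even }k\ge0.
\]
At odd times only subsystem 2 operates. Hence the data do not depend on $\rho_1$, and no estimator can be consistent for two different values of $\rho_1$. This refutes Theorems 1 and 2 of \cite{ZC} as printed.
\end{example}

\begin{example}[(H6) cannot be omitted]
Let $\xi_1,\xi_2,\dots$ be independent fair signs, so that both (H2) and (H2$^*$) hold. Let subsystem 1 operate exactly at the times $k_t=2^t$, and use \eqref{input} with $u_k^{(c)}=0$. Then
\[
\sum_{t\ge0}|u_{k_t}|\le H,\qquad\text{where }H=\delta_0\sum_{t\ge0}2^{-t\epsilon/2}<\infty .
\]
Let $x$ be the coordinate vector with $x^\tau\varphi_t=u_{k_t}$. Then $|x^\tau S_t|\le H$, and $P_t^{-1}x=x/\alpha_0+\sum_{i<t}u_{k_i}\varphi_i$ is bounded. By \eqref{err},
\[
(P_t^{-1}x)^\tau(\theta_t-\theta)=x^\tau(\theta_0-\theta)/\alpha_0+x^\tau S_t .
\]
If $|x^\tau(\theta_0-\theta)|>\alpha_0H$, the right side stays away from zero. For such an initial value, almost surely $\theta_t$ does not converge to $\theta$.
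\end{example}

\section{Concluding Remarks}

Both convergence rates rest on inequality \eqref{key}, which uses only the boundedness of the signals and the order in which they are generated. The coefficients of the subsystems enter the analysis only through Lemma 2. We have kept the bounded noise and the exogenous, observed switching law of the theorems in \cite{ZC}. Output-dependent switching is not covered: the sampling times could then depend on the innovations inside the regressor, and the cross terms in Lemma 3 need not be martingale differences.

\section{Appendix}

\begin{proof}[Proof of Lemma 5]
We follow \cite{PLS,APS}. For $x\in\mathbb R^n$ put
\[
M_t(x)=\exp\big(x^\tau S_t/W-\tfrac12x^\tau P_t^{-1}x\big).
\]
By \eqref{mds} and convexity, $E[e^{s\xi_{k+1}/W}\mid\G_{2k+1}]\le\cosh s\le e^{s^2/2}$ for every bounded $\G_{2k+1}$-measurable $s$. Taking $k=k_t$ and $s=x^\tau\varphi_t$ shows that $M_t(x)$ is a supermartingale for $\{\G_{2k_t+1}\}_{t\ge0}$. By Tonelli's theorem, so is
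\[
\int_{\mathbb R^n}M_t(x)\,dx=(2\pi)^{n/2}(\det P_t)^{1/2}\exp\Big(\frac{S_t^\tau P_tS_t}{2W^2}\Big),
\]
whose initial value is finite. A nonnegative supermartingale is almost surely bounded. Hence $S_t^\tau P_tS_t\le W^2\log\det P_t^{-1}+O(1)$, and $\det P_t^{-1}\le(\alpha_0^{-1}+tL^2)^n$ by Lemma 2.
\end{proof}

\begin{proof}[Proof of the claims in Remark 1]
For the first claim, apply Lemma 1 to $\xi_k^2-E[\xi_k^2\mid\mathscr F_{k-1}]$ along the times $k=k_i-l\ge1$. For the second, draw the $\lambda_k$ independently and uniformly, independently of the noise. Then $k_t/t\to J$ a.s., and Lemma 1 gives
\[
\sum_{k<N}\big(1\{\lambda_k=j\}-1/J\big)\xi_{k-l}^2=o(N)\quad a.s.
\]
Taking $N=k_t$ and using (H2), we find $\frac1t\sum_{i<t}\xi_{k_i-l}^2\to R_\xi$. By Fubini's theorem, for almost every switching law this holds almost surely.
\end{proof}

\begin{proof}[Proof of the last claim in Remark 3]
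Put $\nu=r\epsilon<1/2$. For the zero control, the last diagonal entry of the inequality in \cite[Lemma 6]{ZC} implies $\sum_{i=1}^tk_i^{-\nu}\ge\kappa t^{1-\nu}$ for some $\kappa>0$ and all large $t$. Choose a positive integer $N$ with $\kappa N^{1-\nu}\ge3$, and take $t=Nm$. Using $k_i\ge i$ for $i\le m$ and $k_i\ge k_m$ for $i>m$, we get
\[
3m^{1-\nu}\le2m^{1-\nu}+Nm\,k_m^{-\nu}.
\]
So $k_m\le N^{1/\nu}m$ for all large $m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ZC} J. Zhang and H.-F. Chen, ``Parameter estimation of switched Hammerstein systems,'' arXiv:1210.8296.

\bibitem{ChenGuo} H.-F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}. Boston: Birkh\"auser, 1991.

\bibitem{Zhao} W.-X. Zhao, ``Parametric identification of Hammerstein systems with consistency results using stochastic inputs,'' \emph{IEEE Transactions on Automatic Control}, vol. 55, pp. 474--480, 2010.

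\bibitem{ZhaoChen} W.-X. Zhao and H.-F. Chen, ``Adaptive tracking and recursive identification for Hammerstein systems,'' \emph{Automatica}, vol. 45, pp. 2773--2783, 2009.

\bibitem{LW82} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, vol. 10, pp. 154--166, 1982.

\bibitem{Shi} S. Shi, O. Mazhar, and B. De Schutter, ``Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching,'' arXiv:2203.09862.

\bibitem{Say} B. Sayedana, M. Afshari, P. E. Caines, and A. Mahajan, ``Strong consistency and rate of convergence of switched least squares system identification for autonomous Markov jump linear systems,'' arXiv:2112.10753.

\bibitem{Zie} I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, ``A tutorial on the non-asymptotic theory of system identification,'' arXiv:2309.03873.

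\bibitem{LWproj} T. L. Lai and C. Z. Wei, ``Asymptotic properties of projections with applications to stochastic regression problems,'' \emph{Journal of Multivariate Analysis}, vol. 12, pp. 346--370, 1982.

\bibitem{LW86} T. L. Lai and C. Z. Wei, ``On the concept of excitation in least squares identification and adaptive control,'' \emph{Stochastics}, vol. 16, pp. 227--254, 1986.

\bibitem{PLS} V. H. de la Pe\~na, T. L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes: Limit Theory and Statistical Applications}. Berlin: Springer, 2009.

\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \emph{Advances in Neural Information Processing Systems}, vol. 24, 2011.

\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol. 58, pp. 13--30, 1963.

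\bibitem{Azu} K. Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Mathematical Journal}, vol. 19, pp. 357--367, 1967.

\end{thebibliography}

\end{document}
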